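# The Expressivity of Random Recurrent Networks with Two Learned Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network with frozen random weights can approximate finite trajectories of a dynamical system if every bias and the initial state are learned. The number of learned parameters then grows with the width, whereas neuroscience and machine learning are both interested in control by a few signals. We prove that two learned constant inputs suffice, whatever the system, its dimension, the horizon and the accuracy. The network can start from rest, and the result covers ReLU, sigmoid, softplus and GELU units. For ReLU networks the number two is optimal: one input fails however it is wired. We also determine the cost in width. With $k\le 2n$ learned inputs, reproducing all bounded $n$-unit recurrent networks with $d$ inputs and $l$ outputs to accuracy $\varepsilon$ takes width $\varepsilon^{-\Theta(n(n+d+l)/k)}$. For feedforward networks with enough outputs we find the exact exponent. Finally, if the initial state is learned, no bias needs to be learned at all.

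**Keywords:** random networks; recurrent neural networks; bias learning; universal approximation; low-dimensional inputs

## Introduction

How many signals must be adjusted to make a fixed circuit produce new dynamics? In models of cortex, a few tonic inputs can retime a trained network (Beiran, Meirhaeghe, Sohn, Jazayeri, & Ostojic, 2023) or move a random network between dynamical regimes (Ogawa, Fumarola, & Mazzucato, 2023). Williams et al. (2024) stated, and Williams et al. (2025) proved, that a wide random Recurrent Neural Network (RNN) approximates finite trajectories of any continuous system on a compact invariant set. Their theorem tunes one bias per unit as well as the initial state, and it requires an activation that vanishes on a half-line. It leaves open how many learned parameters are needed.

In machine learning, training in a low-dimensional random subspace often succeeds in practice (Li, Farkhoor, Liu, & Yosinski, 2018), and Zhang (2026) gives approximation rates for affine parameterizations. Shen, Yang, and Zhang (2022) showed that three target-dependent parameters suffice in a feedforward network whose other weights are designed by hand. With random weights, learned inputs can reprogram a two-layer network for certain classification tasks (Englert & Lazić, 2022), and soft prompts make transformers universal (Hsu & Lai, 2026). We know of no published universality theorem for random RNNs in which the number of learned parameters stays bounded.

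The present work reduces that number to two, shows that two is optimal, and quantifies how further inputs reduce the width. We retain the idea of silencing all but a matching sub-network from Williams et al. (2025) and from neuron pruning (Malach, Yehudai, Shalev-Shwartz, & Shamir, 2020). The selection is made by a thresholded cosine input, as in ring models of orientation tuning (Ben-Yishai, Bar-Or, & Sompolinsky, 1995). Our main lower bound shows that the readout is unlikely to stay bounded when many units are active, and then counts small active sets by the method of Clarkson and Shor (1989).

## Theory

We consider networks with $N$ hidden units, inputs $x_t\in\mathbb R^d$ and outputs $\hat y_t\in\mathbb R^l$:
$$r_{t+1}=\phi(Wr_t+Bx_t+b),\qquad \hat y_t=Cr_t. \tag{1}$$
The entries of $W,B,C$ are independent and uniform on $[-\alpha,\alpha]$. This is the model of Williams et al. (2024), with their ball taken in the maximum norm as in Williams et al. (2025). The activation $\phi$ is the ReLU unless stated otherwise. We write $|\cdot|$ for the largest entry in absolute value. Constants hidden by $\lesssim$ do not depend on the width, the accuracy or the wiring of the inputs.

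A *$k$-input scheme* is a pair $V\in\mathbb R^{N\times k}$, $b^0\in\mathbb R^N$, deterministic or random but independent of $(W,B,C)$. The bias is $b(u)=b^0+Vu$, and only $u\in\mathbb R^k$ is learned. Put $q=\lfloor k/2\rfloor$.

For $k\geq2$ and $N=qm$, the *ring scheme* divides the units into $q$ rings of $m$ units and gives each unit an independent uniform angle $\theta_i$. Unit $i$ of ring $\nu$ has bias
$$b_i(u)=u_{2\nu-1}\cos\theta_i+u_{2\nu}\sin\theta_i-m^2 .$$
This scheme does not depend on the target.

Let $\mathcal R_n$ be the set of $n$-unit ReLU networks (1) with weights in $[-\alpha/2,\alpha/2]$, biases in $[-1,1]$ and $r_0=0$. Let $N_k(n,T,\varepsilon)$ be the least width at which some $k$-input scheme has the following property with probability at least $1/2$. For every member of $\mathcal R_n$ there is a $u$ such that the random network, started at $0$, matches its outputs within $\varepsilon$ at times $1,\dots,T$, for all inputs in $[-1,1]^d$. Bounds on $N_k$ are stated for small $\varepsilon$.

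The case $T=1$ is the feedforward network $C\phi(Bx+b)$.

**Lemma 0.1**

*(i) Let $k=1$ and $l\ge4$. The probability that some $u$ satisfies $|C\phi(Bx+b(u))-e_1|\le\varepsilon$ for all $x\in[-1,1]^d$ tends to $0$ as $\varepsilon\to0$, uniformly over all widths and schemes.*

*(ii) If $k\ge2$ and $l\ge2k+2$, then $N_k(n,1,\varepsilon)\gtrsim\varepsilon^{-(n(d+l)-k)/q}$.*

*(iii) If $k=2q$ and $n=pq$ with $p\ge2$ an integer, then $N_k(n,1,\varepsilon)\lesssim\varepsilon^{-(n(d+l)-k)/q}\log(1/\varepsilon)$.*

We now turn to finite-dimensional dynamical systems
$$z_{t+1}=F(z_t,x_t),\qquad y_t=g(z_t),\qquad z_0\in U,\quad x_t\in X, \tag{2}$$
where $U,X$ are compact and $F:U\times X\to U$ and $g:U\to\mathbb R^l$ are continuous. An RNN with a continuous initial-state map $r_0:U\to\mathbb R^N$ *$\varepsilon$-approximates* (2) if $|\hat y_t-y_t|\le\varepsilon$ for $1\le t\le T$, all $z_0\in U$ and all input sequences in $X$.

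**Theorem 0.1** *Let $\phi$ be continuous and not identically zero, with $|\phi(s)|=O(|s|^{-\gamma})$ as $s\to-\infty$ for some $\gamma>1/2$.*

*(i) Fix a system (2), a state $z_*\in U$, a horizon $T$ and $\varepsilon>0$. Under the two-input ring scheme, with probability tending to $1$ as $N\to\infty$, there are $u\in\mathbb R^2$ and an initial-state map with $r_0(z_*)=0$ for which the RNN $\varepsilon$-approximates the system.*

*(ii) For the ReLU, the same holds with $b=Vu-\tau\mathbf 1$, where $V\in\mathbb R^{N\times2}$ is sampled like the other weights and the three numbers $(u,\tau)$ are learned.*

*(iii) For the ReLU and any $l\geq4$, there are a system and an $\varepsilon>0$ for which such an approximation, with $r_0(z_*)=0$, exists with probability at most $1/2$ for every width and every one-input scheme.*

Thus all driven trajectories from a given $z_*$ are obtained from rest by learning two numbers. The map $r_0$ is needed only to cover the other starting points with the same $u$.

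**Theorem 0.2** *Let $T\ge2$, $2\le k\le2n$ and $P=n(n+d+l)$. Then*
$$\varepsilon^{-(P-k)/(2k)}\ \lesssim\ N_k(n,T,\varepsilon)\ \lesssim\ \varepsilon^{-\lceil n/q\rceil(2n+d+l+1)}\log(1/\varepsilon).$$
*Both exponents lie between $P/(6k)$ and $12P/k$, and the ring scheme attains the upper bound.*

The last result shows why the initial state must be fixed when learned inputs are counted.

**Theorem 0.3** *Freeze the bias at $b=-(\log N)\mathbf 1$. For every system (2), horizon $T$ and $\varepsilon>0$, with probability tending to $1$ there is an initial-state map $r_0:U\to[0,\infty)^N$ for which the ReLU RNN $\varepsilon$-approximates the system.*

Remark: Theorems 0.1(i), 0.1(ii) and 0.3 each imply Theorem 0.1 of Williams et al. (2024). Also, Lemma 0.1(ii) is a lower bound for every $T$. When $q$ divides $n$, the ratio of its exponent to the upper exponent of Theorem 0.2 tends to $1$ as $l\to\infty$. In that regime, $k$ inputs divide the exponent by exactly $\lfloor k/2\rfloor$ to leading order.

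## Proofs

### Selecting a sub-network

We call a finite network that is to be copied a *template*. The first lemma adapts the usual reduction to finite RNNs (Schäfer & Zimmermann, 2006).

**Lemma 0.2** *In the setting of Theorem 0.1(i), the system is $\varepsilon$-approximated by a template with weights in $[-\alpha/2,\alpha/2]$ and a nonnegative initial-state map $E$ with $E(z_*)=0$.*

*Proof.* The function $\phi$ is not a polynomial. For any continuous non-polynomial $\phi$, the functions $\phi(a\cdot x+\beta)$, with $\beta\in\mathbb R$ and $a$ in any fixed neighbourhood of $0$, span a dense subspace of the continuous functions on any compact set (Hornik, 1993).

Extend $F$ and $g$ continuously to the whole space, and let $U'$ be the closed $1$-neighbourhood of $U$. On $U'\times X$, approximate $F-z_*$ and $g\circ F$ within $\delta$ by
$$A_1\phi(Hz+Bx+\beta)\quad\text{and}\quad A_2\phi(Hz+Bx+\beta),\qquad |B|\le\alpha/2.$$
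For each coordinate $i$ of $z$, append two units with zero incoming weights and bias, columns $\pm e_i$ in $A_1$, and zero columns in $A_2$. Their contributions cancel. Let $E(z)$ place the positive and negative parts of $z-z_*$ on these units, so that $A_1E(z)=z-z_*$.

Set $W=HA_1$, $b=\beta+Hz_*$ and $C=A_2$. Then $\hat z_t=z_*+A_1r_t$ starts at $z_0$. Whenever $\hat z_t\in U'$, we have $|\hat z_{t+1}-F(\hat z_t,x_t)|\le\delta$ and $|\hat y_{t+1}-g(F(\hat z_t,x_t))|\le\delta$. By uniform continuity, invariance of $U$ and induction on $t\le T$, the errors tend to $0$ uniformly as $\delta\to0$. Finally, replace each unit by $M$ copies and divide outgoing weights by $M$, with $M$ large. ∎

**Lemma 0.3** *Fix an $n$-unit template, a horizon $T$, and bounded sets of inputs and initial states. There is an $L$ such that, for every $\varepsilon\in(0,1)$, some $\eta>0$ has the following property. Suppose the sub-network on a set $S$ of $n$ units has weights and biases within $\eta$ of the template, and*
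$$\sum_{i\notin S}\ \sup_{s\le L+b_i}|\phi(s)|\le\eta. \tag{3}$$
*Start $S$ in the template's initial state and all other units at $0$. Then the outputs differ by at most $\varepsilon$ up to time $T$. For templates in $\mathcal R_n$, one can take a common $L$ and $\eta\asymp\varepsilon$.*

*Proof.* Let $r_t^*$ be the template's state, extended by zeros. Put $L=\alpha(1+\sup\|r_t^*\|_1+\sup\|x_t\|_1)$ and $D_t=\|r_t-r_t^*\|_1$. While $D_t\le1$, we have $|Wr_t+Bx_t|\le L$, and hence
$$D_{t+1}\le\eta+n\,\omega(\alpha D_t+O(\eta)),$$
where $\omega$ is the modulus of continuity of $\phi$ on a fixed interval. Since $D_0=0$ and the output error is at most $\alpha D_t+O(\eta)$, the claim follows. On $\mathcal R_n$ all bounds are uniform and $\omega(\delta)\le\delta$. ∎

For the ReLU, (3) holds as soon as $b_i\le-L$ outside $S$.

Now consider one ring and a direction $\psi$. The *position* of a unit is $s=m(\theta_i-\psi)$, taken in $[-\pi m,\pi m]$. For $2\le h\le m^2$, the input $(m^2+h)(\cos\psi,\sin\psi)$ gives that unit the bias
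$$\beta_h(s)=h-(m^2+h)\big(1-\cos(s/m)\big),$$
which satisfies
$$\beta_h(s)\le h-s^2/5,\qquad |\beta_h'(s)|\le2|s|. \tag{4}$$

The *window* of radius $w$ around $\psi$ is the arc $|s|<w$. Given which units lie in it, their positions are independent and uniform. If $w^2\ge10h$, then $\beta_h([0,w])\supseteq[-h,h]$. For $\eta\le\min(1,\alpha/2)$, $|b^*|\le h-1$ and $|a^*|\le\alpha/2$, the bias of each unit in the window and each weight therefore satisfy
$$\mathbb P(|\text{bias}-b^*|\le\eta)\ge\frac{\eta}{2w^2},\qquad \mathbb P(|\text{weight}-a^*|\le\eta)=\frac\eta\alpha, \tag{5}$$
and all these events are independent.

**Lemma 0.4** *Fix $w$, $D\ge1$ and positive integers $p_1,\dots,p_q$. Search the rings in turn, looking in ring $\nu$ for a window that holds exactly $p_\nu$ units and passes a test. The test may involve the positions of these units, and the weights linking them to the inputs, the outputs, each other and the units already chosen. Suppose that, given the earlier rings, a window with $p_\nu$ units passes with probability $\gtrsim\eta^D$. Then, for small $\eta$ and some $m\lesssim\eta^{-D}\log(1/\eta)$, any prescribed family of $\eta^{-O(1)}$ such searches all succeed with probability at least $1/2$.*

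*Proof.* First give each ring an independent Poisson$(m)$ number of units. A ring contains $\lfloor\pi m/w\rfloor$ disjoint windows, and their counts are independent Poisson$(w/\pi)$ variables. Given the earlier rings, these windows succeed independently. One search therefore fails with probability at most $q\exp(-cm\eta^D)$, for some $c>0$.

The true model is obtained by conditioning every ring to have $m$ units, an event of probability at least $(e\sqrt m)^{-q}$. So the total failure probability is at most $\eta^{-O(1)}(e\sqrt m)^q\,q\exp(-cm\eta^D)$. Take $m=\lceil A\eta^{-D}\log(1/\eta)\rceil$ with $A$ large. ∎

### Counting behaviours

**Lemma 0.5** *Let $P_1=n(d+l)$ and $P_2=n(n+d+l)$. For $T=1,2$ there is a finite set of test sequences of length at most $T$, whose inputs have $\ell^1$ norm at most $1/2$, with the following property. If the vector of test outputs of every member of $\mathcal R_n$ lies within $\varepsilon$ of one of $Z$ affine subspaces of dimension at most $k$, then $Z\gtrsim\varepsilon^{k-P_T}$.*

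*Proof.* Fix $B_{i1}=a:=\min(\alpha,1)/2$ for all $i$, and choose $0<t_1<\dots<t_{n+1}=1/4$. Let the other parameters range over a small cube centred at $b_i=-at_i$, $B_{i\kappa}=0$ for $\kappa\geq2$, $W=0$ and $C_{\kappa i}=\alpha/4$. There are $P_2$ such parameters, of which $P_1$ lie outside $W$.

Choose distinct $s_j,s_j'\in(t_j,t_{j+1})$. The one-step tests are $s_je_1$, $s_j'e_1$ and $s_je_1+e_\kappa/4$ for $2\le\kappa\le d$. For $T=2$, add the sequences $(s_ie_1,s_je_1)$. If the cube is small, exactly the units $1,\dots,j$ are active at any step whose input has first coordinate $s_j$ or $s_j'$.

The outputs determine the parameters as follows. The difference of the outputs at $s_je_1$ and $s_j'e_1$ gives $\sum_{i\le j}C_{:i}$, and hence $C$. The one-step outputs then give $\sum_{i\le j}C_{:i}b_i$ and $\sum_{i\le j}C_{:i}B_{i\kappa}$, and hence $b$ and $B$. In the same way the two-step outputs give $W\phi(s_iBe_1+b)$ for each $i$. The vectors $\phi(s_iBe_1+b)$ form a triangular matrix with positive diagonal, so they determine $W$.

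All divisors in this procedure are bounded away from zero, so the parameters are a Lipschitz function of the test outputs. A grid in the cube therefore gives $\gtrsim\varepsilon^{-P_T}$ bounded output vectors that are $3\varepsilon$-separated. A $k$-dimensional affine subspace passes within $\varepsilon$ of $\lesssim\varepsilon^{-k}$ of them. ∎

The next bound is due to Clarkson and Shor (1989). We recall the argument in the form we need.

**Lemma 0.6** *For affine functions $f_1,\dots,f_H$ on $\mathbb R^k$ and $M\ge1$, there are $O_k(H^qM^{k-q})$ distinct sets $\{i:f_i(u)>0\}$ of size at most $M$. In particular, there are $O_k(H^k)$ such sets in all.*

*Proof.* We may assume $H\ge k$ and $M\le H$. Keep one witness $u$ for each set, lower all the functions slightly, and perturb them into general position. Each set now belongs to a cell having a vertex at which at most $M$ functions are positive. Each vertex touches $2^k$ cells.

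Retain each function independently with probability $1/(2M)$. With probability at least $(2M)^{-k}/2$, a given such vertex is a vertex of the polyhedron on which all retained functions are nonpositive. A polyhedron in $\mathbb R^k$ defined by $H'$ inequalities has $O_k((1+H')^q)$ vertices (McMullen, 1970). The expectation of this quantity is $O_k((H/M)^q)$, which gives the bound. ∎

**Lemma 0.7** *Let $\Lambda\subseteq\mathbb R^N$ be a fixed subspace of dimension at most $k+1$. Let $G$ be an $l'\times N$ matrix of independent entries uniform on $[-\alpha,\alpha]$. For $R\ge1$ we have $\mathbb P(\|G|_\Lambda\|_{\rm op}>R)\lesssim e^{-cR^2}$. If $l'>k$, then for $t>0$,*
$$\mathbb P(\|Gv\|_2\le t\text{ for some unit vector }v\in\Lambda)\lesssim R^kt^{\,l'-k}+e^{-cR^2}.$$
*The constants depend only on $\alpha,k,l'$.*

*Proof.* For a fixed unit vector $v$, the entries of $Gv$ are independent and sub-Gaussian by Hoeffding's inequality. A $1/2$-net of the unit sphere of $\Lambda$ gives the first bound.

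These entries have density at most $1/(\sqrt2\alpha)$, because hyperplane sections of the unit cube have volume at most $\sqrt2$ (Ball, 1986). Hence $\mathbb P(\|Gv\|_2\le2t)\lesssim t^{l'}$. For $t\le1$, take a union bound over a $(t/R)$-net of size $\lesssim(R/t)^k$ and add the first bound. For $t>1$ the claim is trivial. ∎

The following lemma is the key to the optimality of two inputs. Write $r(x,u)=\phi(Bx+b(u))$. Given $K>0$, call $u$ *tame* if $|Cr(x,u)|\le K$ for all $x\in[-1,1]^d$.

Fix a finite set $\mathcal T$ of inputs of $\ell^1$ norm at most $1/2$. For $j\ge-1$ put
$$a_j=1-\frac1{j+2},\qquad A_j(u)=\{i:b_i(u)>-\alpha a_j\}.$$
The *order* of $u$ is the least $j\ge0$ such that $A_j(u)$ has at most $2^j$ elements. For $u$ of order $j$, its *pattern* consists of $A_{j-1}(u)$, $A_j(u)$, and the set of active units at each $x\in\mathcal T\cup\{a_je_1\}$. Patterns do not depend on $C$. Among the $u$ with a given pattern, $r(x,u)$ is affine in $u$ for each of these $x$.

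**Lemma 0.8** *Let $l\ge2k+2$ and fix any deterministic scheme. There are $\lesssim N^q2^{j(k-q)}$ patterns of order $j$. The number $Z_j$ of those that belong to some tame $u$ satisfies $\mathbb EZ_j\lesssim N^q2^{-j/3}$. The constants do not depend on $j$.*

*Proof.* Since $B_{i:}x\le\alpha\|x\|_1\le\alpha a_j$, every unit appearing in a pattern of order $j$ lies in $A_j(u)$. A pattern is thus a positive set of size $O(2^j)$ among $O(N)$ affine functions. Lemma 0.6 gives the first claim, and also the second when $j=0$.

Let $j\ge1$, so that $A_{j-1}(u)$ has more than $2^{j-1}$ elements. Put $\delta_j=a_j-a_{j-1}\asymp j^{-2}$. Call unit $i$ *strong* if $a_jB_{i1}\ge\alpha(a_j-\delta_j/2)$. Units are strong independently, each with probability at least $\delta_j/4$. Call a pattern *weak* if $A_{j-1}$ contains fewer than $\delta_j2^j/16$ strong units.

The possible pairs $(A_{j-1},A_j)$ are deterministic, and there are $\lesssim N^q2^{j(k-q)}$ of them. By Lemma 0.6, each occurs in $\lesssim2^{jk}$ patterns. Chernoff's bound shows that the expected number of weak patterns is
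$$\lesssim N^q2^{2jk}\exp(-\delta_j2^j/64)\lesssim N^q2^{-j/3}.$$

Now condition on $B$ and take a pattern that is not weak. Each strong unit of $A_{j-1}$ has activity at least $\alpha\delta_j/2$ at the input $a_je_1$. Hence, for every $u$ with this pattern,
$$\|r(a_je_1,u)\|_2\gtrsim j^{-3}2^{j/2}.$$
These vectors lie in a fixed subspace of dimension at most $k+1$. If one such $u$ is tame, the subspace contains a unit vector $v$ with $\|Cv\|_2\lesssim j^32^{-j/2}$. By Lemma 0.7 with $R=j$, this has probability
$$\lesssim j^{O(1)}2^{-j(l-k)/2}+e^{-cj^2}.$$
Multiply by the number of patterns and use $l-k\ge k+2\ge2(k-q)+1$. ∎

### Feedforward networks

In the two lower bounds we condition on the scheme, so that Lemma 0.8 applies.

*Proof of Lemma 0.1(i).* Here $q=0$. Take $\mathcal T=\{0\}$, $K=2$ and $\varepsilon\le1/2$, so that every successful $u$ is tame. The probability that some tame $u$ has order greater than $J$ is $\lesssim2^{-J/3}$.

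There are $\lesssim2^J$ patterns of order at most $J$. Condition on $B$, fix one of them, and let $\Lambda$ be a subspace of dimension at most $2$ containing its vectors $r=r(0,u)$. Let $G$ consist of the last $l-1$ rows of $C$. Success requires $C_{1:}r\ge1/2$ and $\|Gr\|_2\le\sqrt l\,\varepsilon$.

Unless $\|C_{1:}|_\Lambda\|_{\rm op}>R$, the first condition gives $\|r\|_2\geq1/(2R)$. The second then gives a unit vector $v\in\Lambda$ with $\|Gv\|_2\le2R\sqrt l\,\varepsilon$. By Lemma 0.7, the total success probability is
$$\lesssim2^{-J/3}+2^J\big(R(R\varepsilon)^{l-2}+e^{-cR^2}\big),$$
uniformly in the width and the scheme. Let $\varepsilon\to0$, then $R\to\infty$, then $J\to\infty$. ∎

*Proof of Lemma 0.1(ii).* Let $\mathcal T$ be the one-step tests of Lemma 0.5. Choose $K$ so that every $u$ matching a member of $\mathcal R_n$ within $1$ is tame. The test outputs of tame inputs lie in $Z=\sum_jZ_j$ affine subspaces of dimension at most $k$, and $\mathbb EZ\lesssim N^q$. On the event that all of $\mathcal R_n$ is matched, Lemma 0.5 gives $Z\gtrsim\varepsilon^{k-P_1}$. If this event has probability at least $1/2$, then $N^q\gtrsim\varepsilon^{k-P_1}$. ∎

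*Proof of Lemma 0.1(iii).* By homogeneity, rescale each target unit $(B^*,b^*,C^*)$ so that $|C^*|=\alpha/2$. This only shrinks $(B^*,b^*)$. A unit with $C^*=0$ is replaced by one with $B^*=0$, $b^*=0$ and $|C^*|=\alpha/2$. Assign $p$ target units to each ring, and consider a window holding $p$ units.

For $\lambda\in[1,2]$, the unit $(B^*/\lambda,b^*/\lambda,\lambda C^*)$ computes the same function as the target unit. The curve $(B^*/\lambda,\lambda C^*)$ lies in $[-\alpha,\alpha]^{d+l}$ and contains $\gtrsim1/\eta$ points that are $2\eta$-separated. So the weights of a random unit fall within $\eta$ of this curve with probability $\gtrsim\eta^{d+l-1}$. Suppose this happens for all $p$ units. The corresponding values of $\lambda$ prescribe biases $b_1',\dots,b_p'\in[-1,1]$.

We use the two inputs of the ring to fit two of these biases exactly. Let $f(h,b)$ be the positive root $s\leq\pi m$ of $\beta_h(s)=b$. As $m\to\infty$, $\beta_h(s)\to h-s^2/2$ in $C^1$ on compact sets. By the implicit function theorem, $f\to\sqrt{2(h-b)}$ in $C^1$ on $[2,3]\times[-3/2,3/2]$. Consider the map
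$$(\sigma,h,b_3,\dots,b_p)\mapsto\big(\sigma-f(h,b_1'),\ \sigma+f(h,b_2'),\ \sigma+f(h,b_3),\dots,\sigma+f(h,b_p)\big)$$
on $|\sigma|\le1$, $2\le h\le3$, $|b_i-b_i'|\le\eta\le1/2$.

For large $m$, both $\partial_hf$ and $-\partial_bf$ are bounded below by a positive constant. The map is then injective, since the difference of its first two coordinates determines $h$, and then $\sigma$ and the $b_i$ follow. Its Jacobian determinant is bounded away from zero. Its image therefore has volume $\gtrsim\eta^{p-2}$, and it lies in $[-5,5]^p$.

Fix $w\ge6$ with $3-(w-1)^2/5\le-\alpha d$. If the positions of the $p$ units lie in this image, use the input of modulus $m^2+h$ and direction $\psi+\sigma/m$. It gives all $p$ biases within $\eta$, and by (4) it silences the rest of the ring. The ring then reproduces its target units within $O(\eta)$.

A window with $p$ units thus passes with probability $\gtrsim\eta^D$, where
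$$D=p(d+l-1)+p-2=(n(d+l)-k)/q.$$
Apply Lemma 0.4 to an $\eta$-net of the rescaled targets, with $\eta\asymp\varepsilon$. ∎

### Recurrent networks

*Proof of Theorem 0.1.* Take a template from Lemma 0.2 and constants $L,\eta$ from Lemma 0.3, both at accuracy $\varepsilon/2$. We may assume $\eta\le\min(1,\alpha/2)$. Let the template have $n$ units and biases bounded by $h-1$, where $h\ge2$.

(i) Here $m=N$. Fix $w$ with $w^2\ge10h$, and take $J$ windows whose centres are equally spaced on the circle. Call a window *good* if it holds exactly $n$ units, whose weights and biases $\beta_h(s_i)$ are within $\eta$ of the template. As $N\to\infty$, the window counts converge to independent Poisson$(w/\pi)$ variables. By (5), the probability that no window is good has limit superior at most $(1-p_0)^J$, where $p_0>0$ does not depend on $J$.

It remains to verify (3) for the first good window. Put
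$$\Phi(s)=\sup\{|\phi(x)|:x\le L+h-s^2/5\}.$$
This function is bounded, nonincreasing in $|s|$ and $O(|s|^{-2\gamma})$, so it is integrable. By (4), the left side of (3) is at most $\sum_{i\notin S}\Phi(s_i)$.

Condition on the weights, and on the identities and positions of all units in the $J$ windows. The remaining units are uniform outside the windows, so for large $N$ each position has density at most $1/(\pi N)$. The conditional expectation of the sum is therefore at most
$$\frac1\pi\int_{|s|\ge w}\Phi(s)\,ds+N\,\Phi(2\pi N/J-w).$$
The second term accounts for units in the other windows, and is $O(N^{1-2\gamma})=o(1)$. By Markov's inequality, the failure probability has limit superior at most
$$(1-p_0)^J+\frac1{\pi\eta}\int_{|s|\ge w}\Phi(s)\,ds.$$
Let $J\to\infty$ and then $w\to\infty$. On success, take $u=(N^2+h)(\cos\psi,\sin\psi)$, where $\psi$ is the centre of the chosen window, and place $E(z_0)$ on its units.

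(ii) Enlarge $L$ so that $L\ge h$. The points $\zeta_i=\sqrt N\,((\alpha,\alpha)-V_{i:})/(2\alpha)$ are independent and uniform on $[0,\sqrt N]^2$. For every $\lambda>0$, some $(u,\tau)$ produces the biases $b_i=h-\lambda\zeta_{i1}-\zeta_{i2}/\lambda$. These are at most $-L$ outside the triangle
$$\Delta_\lambda=\{\zeta\ge0:\lambda\zeta_1+\zeta_2/\lambda<h+L\},$$
which has area $(h+L)^2/2$. Within it, the strip where the bias is within $\eta$ of a given template bias has area at least $2\eta$.

For $\lambda<\lambda'$, the intersection $\Delta_\lambda\cap\Delta_{\lambda'}$ has area at most $(h+L)^2\lambda/\lambda'$. Given $J\ge1/\eta$, we can therefore choose $J$ triangles whose overlaps have total area at most $1/J$. The overlaps contain a unit with probability at most $1/J$. After they are removed, each strip still has area at least $\eta$.

As $N\to\infty$, the $J$ remaining regions carry independent unit-rate Poisson processes. Each holds exactly a copy of the template, to accuracy $\eta$, with probability at least
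$$p_1=e^{-(h+L)^2/2}\,\frac{\eta^n}{n!}\,(\eta/\alpha)^{n(n+d+l)}.$$
The failure probability thus has limit superior at most $1/J+(1-p_1)^J$. Let $J\to\infty$.

(iii) Take $U=\{z_*\}$, $X=[-1,1]^d$ and $g\equiv e_1$, and apply Lemma 0.1(i) to $\hat y_1$. ∎

*Proof of Theorem 0.2.* For the upper bound, take $h=2$, take $L$ and $\eta\asymp\varepsilon$ from Lemma 0.3, and fix $w$ with $2-w^2/5\le-\max(L,2)$. Divide the template into $q$ nonempty blocks of size at most $\lceil n/q\rceil$.

A window in ring $\nu$ must match the biases and the input and output weights of block $\nu$. It must also match the recurrent weights within that block and between it and the earlier blocks. These are at most $D=\lceil n/q\rceil(2n+d+l+1)$ parameters, so by (5) they all match within $\eta/2$ with probability $\gtrsim\eta^D$. Apply Lemma 0.4 to an $\eta/2$-net of $\mathcal R_n$. By (4), every unselected unit has bias at most $-L$, and Lemma 0.3 finishes the proof.

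For the lower bound we count activation patterns step by step, as Bartlett, Maiorov, and Meir (1998) do layer by layer. Fix any weights, any scheme and the tests of Lemma 0.5 for $T=2$. The first-step preactivations are $O(N)$ affine functions of $u$, so they have $O(N^k)$ activation patterns. On each of these the second-step preactivations are affine, and have $O(N^k)$ patterns in turn. The test outputs therefore lie in $O(N^{2k})$ affine subspaces of dimension at most $k$. Lemma 0.5 gives $N^{2k}\gtrsim\varepsilon^{k-P}$.

Finally, $k\le2n\le2P/3$ gives $(P-k)/(2k)\ge P/(6k)$. Since $k/3\le q\le n$, we also have $D\le4P/q\le12P/k$. ∎

*Proof of Theorem 0.3.* The initial state will launch a chain of activity that supplies the missing biases, in the manner of a synfire chain (Abeles, 1991). Each random event below has probability tending to $1$.

Take an $n$-unit template from Lemma 0.2, with biases $b^*$ and initial-state map $E$, and take $\eta$ from Lemma 0.3, both at accuracy $\varepsilon/3$. Divide the first half of the units into blocks of size $n$. Some block $S$ has all its weights within $\eta$ of the template. Let $\rho_t$ be the state of the isolated network on $S$, with biases $b^*$ and initial state $E(z_0)$, extended by zeros. It is uniformly bounded, and $|C\rho_t-y_t|\le2\varepsilon/3$ for $1\le t\le T$.

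Put $\tau=\log N$ and $\kappa=1/(2(n+d+l))$. Call a unit of the second half *quiet* if its input weights, its output weights and its incoming weights from $S$ all have modulus at most $N^{-\kappa}$. There are $\gtrsim\sqrt N$ quiet units, and their columns of $W$ have not yet been examined.

We build sets $K_t$ of quiet units backwards in time. Set $K_T=\emptyset$, $M_T=n$, and
$$Q_t=M_{t+1}^2\lceil\tau^2\rceil,\qquad M_t=n+M_{t+1}Q_t.$$
All these numbers are $N^{o(1)}$. For each $j\in S\cup K_{t+1}$, take a fresh batch of $Q_t$ quiet units. Let $v_{t,j}\in\mathbb R^N$ equal $4/(\alpha Q_t)$ at the units $i$ of this batch with $W_{ji}>0$, and $0$ elsewhere. Let $K_t$ be the union of these supports, so that $S\cup K_t$ has at most $M_t$ elements.

Given the earlier batches, each coordinate of $Wv_{t,j}$ is an average of $Q_t$ independent variables bounded by $4$, and $\mathbb E\,Wv_{t,j}=e_j$. Hoeffding's inequality and a union bound give, for all $t$ and $j$,
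$$|Wv_{t,j}-e_j|\lesssim\sqrt{\tau/Q_t}=o(1/M_{t+1}). \tag{6}$$

Set $\xi_T=0$. Again working backwards, define $\xi_t=\sum_jc_jv_{t,j}$ by the linear system
$$(W\xi_t)_j=\tau+b_j^*\quad(j\in S),\qquad (W\xi_t)_j=\tau+(\xi_{t+1})_j\quad(j\in K_{t+1}).$$
By (6), its matrix differs from the identity by $o(1)$ in the $\ell^\infty$ operator norm. If $|\xi_{t+1}|=o(\tau)$, it follows that $c_j=(1+o(1))\tau$ uniformly in $j$. Hence $\xi_t\ge0$ and $|\xi_t|=o(\tau)$, which continues the induction. By (6) we also have $(W\xi_t)_i=o(\tau)$ uniformly over $i\notin S\cup K_{t+1}$.

Start the network at $r_0=\xi_0+\rho_0$. We claim that $r_t$ is supported on $S\cup K_t$ and that
$$\|r_t-\xi_t-\rho_t\|_1\le N^{-\kappa+o(1)}.$$
Assume this at time $t<T$. Up to an error $N^{-\kappa+o(1)}$, the next preactivation of unit $i$ is $(W\xi_t)_i-\tau+(W\rho_t+Bx_t)_i$. There are three cases:

- For $i\in S$, this is the preactivation in the isolated network.
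- For $i\in K_{t+1}$, it is $(\xi_{t+1})_i+O(N^{-\kappa})$, because $i$ is quiet.
- For every other $i$, it is $-\tau+o(\tau)<0$.

Since the ReLU is $1$-Lipschitz and $M_{t+1}=N^{o(1)}$, the claim holds at time $t+1$. Quietness also gives $|C\xi_t|\le N^{-\kappa+o(1)}$. Thus $\hat y_t=C\rho_t+o(1)$, uniformly in $z_0$ and the inputs. ∎

## Conclusion

We have shown that the universality of bias learning does not require many learned parameters. From rest, a random ReLU RNN needs exactly two learned inputs to approximate systems of every dimension, and with a learned initial state it needs none. The price is paid in width, and $k$ inputs reduce the logarithm of the width by a factor of order $k$.

These are existence results. The learned inputs are large and finely tuned, and we make no claim that gradient descent finds them. Two questions remain open: whether one input can suffice for systems with at most three outputs, and the exact width exponent for recurrent targets.
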